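# Exact Worst-Case Guarantees for Switching Policies in MDPs with Positive Eventuality Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost in planning on finite Markov decision processes (MDPs) when a policy may switch between Markovian modes at most $r$ times. The specifications are positive eventualities: co-safe formulas built from conjunction, disjunction and "eventually", with every atom under an "eventually". We show that, in the worst case over MDPs, $r$ switches are worth exactly as much as keeping $r+1$ letters of the label sequence online. A linear program attains this guarantee with stationary modes, and neither time-dependent modes nor history-dependent switching can improve it. The worst-case ratio for any positively weighted sum of such specifications is therefore the value of a finite matrix game. For $k$ reachability targets it is $\min\{1,(r+1)/k\}$. For a reachability objective and a reachability constraint with absorbing target states, the fraction of the optimum guaranteed without switching on $n$ states lies between $1/(2n)$ and $4/n$. A case study shows that, for two equally weighted targets and one switch, two modes guarantee exactly $3/4$ of what three modes achieve.

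## I. Introduction

Controllers for logic-based missions are often organized as a library of simple feedback laws and a supervisor that chooses among them. Each change of feedback law may require a message from an operator or a reconfiguration of the vehicle. The number of switches is then a limited resource.

Xuan and Wang [1] study MDPs with an objective and a constraint in co-safe linear temporal logic (sc-LTL). For two reachability specifications, they show that three stationary modes and one switch suffice for optimality. For more complex formulas, their modes also read automaton states, so every automaton transition can change the feedback law applied to the original system. We ask what can still be guaranteed when the total number of such changes is bounded.

The difficulty is that switching has substitutes. A mode can randomize, or it can use a clock to guess that a target has been visited. In [1, Example 1], for instance, no Markovian policy is optimal, but a policy that waits long enough is nearly optimal.

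We show that these substitutes add nothing in the worst case. Our results are as follows.

1. For positive eventualities, planning with $r$ switches has the same worst-case performance as selecting $r+1$ letters online (Theorem 1).
2. This determines the worst-case ratio for every positively weighted family of such formulas, and the least number of switches that avoids all loss (Theorem 2). For sequencing tasks on distinct atoms, the possible guarantees form a knapsack polytope (Corollary 1).
3. If a reachability constraint with absorbing targets must be met without switching, the guaranteed fraction of a reachability objective is $\Theta(1/n)$ on $n$ states, with or without a clock (Theorem 3).

Sections II and III give the definitions. Section IV states the reduction and derives its consequences. Section V constructs the policies by linear programming (LP), and Section VI proves the matching limits. Section VII applies the results to the specifications of [1].

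### Related work

Etessami et al. [2] solve multi-objective problems on a product MDP and show that stationary policies suffice for absorbing targets. Our Lemma 3 is a version of their flow argument, which belongs to the occupancy measure tradition [3]. Exact solutions for several non-absorbing targets can require exponential memory [4], and Delgrange et al. [5] compute deterministic bounded-memory policies for a given instance. These works do not determine the worst-case loss under a switching budget.

The closest precedent for our lower bounds is due to Kiefer, Mayr, Shirmohammadi and Totzke [6]. They construct a countably infinite MDP in which one bit of memory is nearly optimal for a Büchi objective, while every Markovian policy fails. Their proof uses recursively defined trees in which the risk of a memoryless policy is at least $0.008$ times its success probability, and it pads paths to make the clock useless. Our Lemma 2 is an inequality of the same kind. It holds on a chain with separated time scales and gives the optimal order in the number of states.

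Omidi et al. [7] separate stationary from Markovian policies for constrained reach-avoid problems with absorbing sets, where a clock restores optimality. Rohwedder and Zenklusen [8] trade approximation quality against the number of remembered states in finite-horizon submodular MDPs. Their resource is different from ours, and their guarantees depend on the horizon. Comparing online selection with an offline benchmark is the classical setting of prophet inequalities [9]. Our contribution there is the equivalence with limited switching.

## II. Preliminaries

### A. Labeled Markov Decision Processes

A labeled MDP (LMDP) is a tuple $\mathcal M=(S,A,T,\beta,\Lambda,L)$. It has finitely many states and actions, transition probabilities $T(s,a,s')$, an initial distribution $\beta$, and a labeling $L:S\to\Sigma=2^\Lambda$. We take $\Lambda$ to be the set of atoms in the specifications. A path $\sigma=s_0s_1\cdots$ has label word $L(\sigma)=L(s_0)L(s_1)\cdots$.

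A general policy may use the whole history and private randomness. A policy is *Markovian* if its action distribution depends only on the current state and time, and *stationary* if it depends only on the current state. These terms always refer to $\mathcal M$ itself, never to a product with automata. A state is *absorbing* if every action returns to it.

### B. Positive Eventualities

**Definition 1.** A *positive eventuality* is an LTL formula built from atoms using $\wedge$, $\vee$ and $\lozenge$, in which every atom lies in the scope of some $\lozenge$.

Examples are $\lozenge\mathsf C$ and $\lozenge(\mathsf A\wedge\lozenge\mathsf B)$. Obstacles that end the mission can be modeled as unlabeled absorbing states.

A finite word $u$ satisfies $\phi$ if $u\emptyset\emptyset\cdots$ does. We write $u\preceq v$ if there is a nondecreasing map $\iota$, defined on the positions of the nonempty letters of $u$, with $v_{\iota(j)}=u_j$. The empty word is $\langle\rangle$.

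**Lemma 1.** Let $\phi$ be a positive eventuality. Then $\langle\rangle\not\models\phi$. If $u\models\phi$ and $u\preceq v$, then $v\models\phi$. An infinite word satisfies $\phi$ if and only if some finite prefix does.

*Proof.* By distributivity, $\phi$ is a disjunction of formulas using only $\wedge$ and $\lozenge$. Such a formula holds exactly when each occurrence of an atom can be assigned a position containing that atom, subject to fixed weak inequalities between the positions. An assignment uses a finite, nonempty set of positions, and composing it with $\iota$ preserves the inequalities. ∎

## III. Problem Formulation

**Definition 2.** An *$r$-switch policy* consists of a countable library of Markovian policies, called *modes*, and a supervisor. At time $t$, the supervisor uses the history through $s_t$ and private randomness to choose a mode $m_t$. The action is then drawn from that mode at $(s_t,t)$. Almost surely, $m_t\ne m_{t-1}$ for at most $r$ times $t\ge1$.

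Fix positive eventualities $\phi_1,\dots,\phi_k$. A vector $\lambda\in[0,1]^k$ is *guaranteed with $r$ switches* if, for every LMDP and every policy $\pi$, some $r$-switch policy $\pi'$ satisfies

$$P_{\pi'}(\sigma\models\phi_i)\ge\lambda_iP_\pi(\sigma\models\phi_i)\qquad\text{for all }i.$$

In a constrained problem, $\lambda$ records the retained fraction of the objective and of each threshold.

For weights $\alpha_i>0$, let $f(w)=\sum_i\alpha_i\mathbf 1[w\models\phi_i]$. The *worst-case ratio* is

$$\rho_r=\inf_{\mathcal M}\frac{\sup_{\pi'\ r\text{-switch}}E_{\pi'}f(L(\sigma))}{\sup_\pi E_\pi f(L(\sigma))},$$

where the infimum is over LMDPs with a positive denominator.

All our lower bounds use the following example.

**Example 1 (Ladder).** Fix $d\ge1$ and $\gamma\in(0,1)$, and put $\varepsilon=\gamma^3/(200d^4)$. The states are a bottom $g_0$, rungs $g_1,\dots,g_d$, an exit $g_{d+1}$, and an absorbing failure state $\bot$. The ladder is entered at $g_d$.

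- Action *up*, available at $g_j$ for $0\le j\le d$, moves to $g_{j+1}$.
- Action *down*, available at $g_j$ for $1\le j\le d$, moves to $g_{j-1}$ with probability $(1-\gamma)\varepsilon^j$ and to $\bot$ with probability $\gamma\varepsilon^j$. Otherwise it stays at $g_j$.

A *round trip* visits the bottom and then reaches the exit. Playing down until $g_0$ and then switching to up makes a round trip with probability $(1-\gamma)^d\ge1-d\gamma$.

**Lemma 2.** Every policy leaves $\{g_0,\dots,g_d\}$ almost surely, with a geometric tail bound independent of the policy. For a Markovian policy entering at any time, let $b$ be the probability of a round trip and $p_\bot$ the probability of failure. Then

$$b\le\frac{4\big(\gamma+(1-\gamma)p_\bot\big)}{\gamma(d+2)^2}\le\frac4{\gamma d^2}.\tag{1}$$

The proof is in the Appendix. When $d^{-2}\ll\gamma\ll d^{-1}$, one switch makes a round trip almost certain, while every Markovian policy makes it unlikely. A clock does not help, because the wait on a rung is much longer than an entire excursion below it.

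## IV. Reducing Limited Switching to Online Selection

### A. Equivalence with Online Rules

An *online rule of capacity $m$* reads a word one letter at a time. Using private randomness, it decides irrevocably whether to keep each letter, and it keeps at most $m$. It is not told in advance when the word ends. We write $R(w)$ for the kept subword.

**Theorem 1.**

(a) For every LMDP, policy $\pi$ and online rule $R$ of capacity $r+1$, there is an $r$-switch policy $\pi'$ with finitely many stationary modes such that

$$P_{\pi'}(\sigma\models\phi)\ge P_\pi\big(R(L(\sigma))\models\phi\big)$$

for all positive eventualities $\phi$. If $r=0$, then $\pi'$ is stationary.

(b) Let $\mu$ be a finitely supported distribution on finite words, and let $\delta\in(0,1)$. There is an LMDP with at most two actions per state, and a policy $\pi^*$ on it, with the following property. For every $r$ and every $r$-switch policy $\pi'$, some online rule $R$ of capacity $r+1$ satisfies

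$$\begin{aligned}P_{\pi^*}(\sigma\models\phi)&\ge(1-\delta)\,P_{w\sim\mu}(w\models\phi),\\ P_{\pi'}(\sigma\models\phi)&\le P_{w\sim\mu}(R(w)\models\phi)+\delta\end{aligned}$$

for all positive eventualities $\phi$.

Part (a) is proved in Section V and part (b) in Section VI-A.

### B. The Worst-Case Ratio

For each $\phi_i$, take the minimal complete deterministic finite automaton of the finite words satisfying it. Call a word *reduced* if each of its letters changes the state of the product of these automata.

Since $uv\preceq ucv$, reading a letter $c$ can only enlarge each residual language. A reduced word therefore never repeats a product state. Hence the set $W$ of reduced words is finite. Let $h$ be the greatest length of a word in $W$.

**Theorem 2.** For any positive eventualities and positive weights,

$$\rho_r=\max_R\ \min_{w\in W:\,f(w)>0}\ \frac{Ef(R(w))}{f(w)},\tag{2}$$

where $R$ ranges over online rules of capacity $r+1$. The ratio is unchanged if all modes must be stationary. Moreover, $\rho_r=1$ if and only if $r\ge h-1$.

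*Proof.* There are finitely many deterministic rules on $W$, so the right side of (2) is the value $V$ of a finite matrix game.

Extend an optimal rule to all words by hiding from it every letter that leaves the product state unchanged. The remaining letters form a reduced word with the same value of $f$. Thus $Ef(R(w))\ge Vf(w)$ for every finite or infinite word $w$. Theorem 1(a) gives $\rho_r\ge V$ with stationary modes.

Conversely, the minimax theorem gives a distribution $\xi$ on $\{w\in W:f(w)>0\}$ such that

$$\sum_w\xi(w)\frac{Ef(R(w))}{f(w)}\le V\qquad\text{for every }R.$$

Take $\mu(w)$ proportional to $\xi(w)/f(w)$. Then $E_\mu f(R(w))\le V E_\mu f(w)$ for every $R$. Theorem 1(b) with $\delta\to0$ gives $\rho_r\le V$.

If $r+1\ge h$, a rule can keep every reduced word in full, so $V=1$. Suppose instead that $r+1<h$ and $V=1$. The extended optimal rule then satisfies $f(R(w))=f(w)$ almost surely for each finite word $w$. On a reduced word of length $h$ it must skip a letter. So there is a reduced word $uc$ on which, with positive probability, it keeps all of $u$ and skips $c$.

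By minimality of the automata, there are $i$ and $v$ with $ucv\models\phi_i$ and $uv\not\models\phi_i$. On input $ucv$, the output is a subword of $uv$ with positive probability. Its value is then at most $f(uv)<f(ucv)$, a contradiction. ∎

Thus, to avoid all loss in the worst case, a policy needs one switch for every transition but the last along a longest reduced word.

### C. Sequencing and Reachability Tasks

A *sequencing task of length $\ell$* is a formula $\lozenge(\mathsf A_1\wedge\lozenge(\mathsf A_2\wedge\cdots\wedge\lozenge\mathsf A_\ell))$. Reachability is the case $\ell=1$.

**Corollary 1.** Let $\phi_1,\dots,\phi_k$ be sequencing tasks of lengths $\ell_1,\dots,\ell_k$, with all atoms distinct. The vectors guaranteed with $r$ switches are exactly those in

$$\mathcal K_r=\operatorname{conv}\Big\{\mathbf 1_G:\ G\subseteq\{1,\dots,k\},\ \sum_{i\in G}\ell_i\le r+1\Big\}.$$

For $k$ reachability tasks, this set is $\{\lambda\in[0,1]^k:\sum_i\lambda_i\le r+1\}$, and $\rho_r=\min\{1,(r+1)/k\}$ for every choice of positive weights.

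*Proof.* Given $\lambda\in\mathcal K_r$, draw an admissible set $G$ with $P(i\in G)=\lambda_i$. Keep exactly the letters that advance a task in $G$. This uses at most $r+1$ letters, so Theorem 1(a) shows that $\lambda$ is guaranteed.

Conversely, let $\mu$ be the point mass on the word that lists the atoms of all tasks in order, one per letter. A subword of length at most $r+1$ satisfies an admissible set of tasks. If $\lambda$ is guaranteed, Theorem 1(b) gives $q\in\mathcal K_r$ with $(1-\delta)\lambda_i\le q_i+\delta$ for all $i$. The set $\mathcal K_r$ is compact and downward closed in the nonnegative orthant. Letting $\delta\to0$ gives $\lambda\in\mathcal K_r$.

For reachability, it remains to show $\rho_r\le(r+1)/k$. Order the weights so that $\alpha_1\le\dots\le\alpha_k$. Let $w$ be a random prefix of the word above that contains letter $i$ with probability $\alpha_1/\alpha_i$. Then $Ef(w)=k\alpha_1$. If a rule keeps letter $i$ of the full word with probability $q_i$, then

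$$Ef(R(w))=\alpha_1\sum_iq_i\le(r+1)\alpha_1.$$

Theorem 1(b) completes the proof. ∎

## V. Linear Programming Formulation

This section proves Theorem 1(a). The supervisor records some of the labels it sees and uses one stationary mode for each recorded word.

### A. Flows Between Consecutive Switches

Let $\nu\ge0$ be a vector on $S$. A *$\nu$-flow* is a pair $(x,y)$ of finite nonnegative vectors such that, for all $s$,

$$\sum_ax(s,a)+y(s)\le I(s):=\nu(s)+\sum_{s',a}x(s',a)T(s',a,s).\tag{3}$$

Let $\pi_x$ be the stationary policy that plays $a$ at $s$ with probability proportional to $x(s,a)$, and acts arbitrarily where these all vanish. Quotients by $I(s)=0$ are read as zero. Define the substochastic matrix

$$K(s,s')=\sum_ax(s,a)T(s,a,s')/I(s).$$

Viewing $I$ and $\nu$ as row vectors, we have $I=\nu+IK$.

**Lemma 3.**

(i) Under any policy, let $\theta\le\theta'$ be stopping times, possibly randomized or infinite. Put $\nu(s)=P(\theta<\infty,s_\theta=s)$ and $y(s)=P(\theta'<\infty,s_{\theta'}=s)$. Then $(x,y)$ is a $\nu$-flow for some $x$.

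(ii) Let $(x,y)$ be a $\nu$-flow. Consider the process that stops at each visit to $s$ with probability $y(s)/I(s)$ and otherwise follows $\pi_x$. If its initial mass is at least $\nu$, then the mass that stops at $s$ is at least $y(s)$.

*Proof.* (i) Fix a horizon $H$. Let $x_H(s,a)$ be the expected number of uses of $(s,a)$ at times $\theta\le t<\min(\theta',H)$. Let $y_H(s)=P(\theta'\le H,s_{\theta'}=s)$. For this pair, the expected number of visits to $s$ during $[\theta,\min(\theta',H)]$ lies between the two sides of (3). So $(x_H,y_H)$ is a $\nu$-flow. The set of second components of $\nu$-flows is a projection of a polyhedron, hence closed, and $y_H\to y$.

(ii) Iteration gives $I=\sum_{t<H}\nu K^t+IK^H$. If $y(s)>0$, row $s$ of $K$ sums to less than one. Then $s$ is transient for $K$, so $(IK^H)(s)\to0$ and $\sum_t(\nu K^t)(s)=I(s)$.

By (3), the continuation kernel of the process dominates $K$ entrywise. The expected number of visits to $s$ is therefore at least $I(s)$. Each visit stops with probability $y(s)/I(s)$. ∎

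### B. The Program and the Resulting Policy

Introduce variables $(x_u,y_u)$ for each word $u$ of length at most $r$, with the linear constraints

$$(x_u,y_u)\text{ is a }\nu_u\text{-flow},\qquad\nu_{\langle\rangle}=\beta,\qquad\nu_{uc}(s)=y_u(s)\mathbf 1[L(s)=c].\tag{4}$$

Write $I_u$ for the corresponding right side of (3). For a positive eventuality $\phi$, define

$$F_\phi=\sum_{(u,s):\ u\not\models\phi,\ uL(s)\models\phi}y_u(s).$$

**Algorithm 1: Executing a solution of (4).** Start with $u=\langle\rangle$. At each time step, in state $s$:

1. If $|u|\le r$, append $L(s)$ to $u$ with probability $y_u(s)/I_u(s)$. Repeat this step after each success.
2. Let $u'$ be the prefix of $u$ of length $\min(|u|,r)$. Draw the action from $\pi_{x_{u'}}$.

*Proof of Theorem 1(a).* The word $u'$ changes at most $r$ times, so Algorithm 1 is an $r$-switch policy. For $r=0$ it always uses the same stationary mode.

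Apply Lemma 3(ii) by induction on $|u|$. The stored word changes from $u$ to $uL(s)$ at state $s$ with probability at least $y_u(s)$. By Lemma 1, at most one change makes $\phi$ true, so the events counted in $F_\phi$ are disjoint. The stored word always satisfies $u\preceq L(\sigma)$. Hence Algorithm 1 satisfies $\phi$ with probability at least $F_\phi$.

Now run $\pi$ together with $R$. For each $u$, let $\theta$ be the time at which the kept word becomes $u$, with $\theta=0$ for $u=\langle\rangle$. Let $\theta'$ be the time of the next kept letter. A time is infinite if its event never occurs. Lemma 3(i) yields a solution of (4) with $F_\phi=P_\pi(R(L(\sigma))\models\phi)$ for every $\phi$. ∎

Neither $\pi$ nor $R$ needs to be computed. Maximizing $\sum_i\alpha_iF_{\phi_i}$ subject to (4) attains at least $\rho_r$ times the optimum. Thresholds can be imposed by adding constraints $F_{\phi_i}\ge\tau_i$. The LP has $O(|\Sigma|^r|S||A|)$ variables and uses no product automaton. It need not find the best $r$-switch policy on each instance.

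## VI. Limits of Switching Policies

### A. Charging One Switch per Letter

*Proof of Theorem 1(b).* Let $N\ge1$ bound the lengths of the words in the support of $\mu$. Use ladders with

$$d=\lceil4N^2/\delta^2\rceil,\qquad\gamma=\delta/(Nd).$$

For each prefix $u$ of a word in the support, create a state $o_u$ with a single action. The initial state is $o_{\langle\rangle}$. The transition from $o_u$ samples what follows $u$ under $\mu$.

- If the word ends, the path moves to $\bot$.
- If the next letter is $c$, the path enters a separate ladder whose bottom has label $c$ and whose exit is $o_{uc}$.

All other labels are empty. Equivalently, $w\sim\mu$ is drawn in advance and revealed one letter at a time.

Let $\pi^*$ go down and then up in every ladder. Given $w$, it completes all round trips with probability at least $1-Nd\gamma=1-\delta$. In that case $w\preceq L(\sigma)$, which proves the first inequality.

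Now fix an $r$-switch policy $\pi'$. Let $\mathcal E_i$ be the event that the path makes a round trip in its $i$th ladder without changing mode inside that ladder. Condition on the history at entry and on the mode chosen there. The probability of following any given finite path without a switch is at most the probability of that path under the chosen mode. Lemma 2 therefore gives

$$P(\mathcal E_i)\le\frac{4}{\gamma d^2}\le\frac\delta N.$$

Outside $\bigcup_i\mathcal E_i$, each round trip contains its own switch, so there are at most $r$ round trips. A visit to a bottom that is not part of a round trip can occur only in the last ladder entered. Hence at most $r+1$ distinct bottoms are visited.

Define $R$ by simulation. On reading the $i$th letter, it continues the simulated run of $\pi'$ through the $i$th ladder, unless the run has already failed. It keeps the letter if that bottom is visited and capacity remains. This uses no future letters.

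Outside an event of probability at most $\delta$, every finite prefix $v$ of $L(\sigma)$ satisfies $v\preceq R(w)$. Lemma 1 gives the second inequality. ∎

### B. Meeting a Constraint Without Switching

Consider the problem of [1] for two target sets:

$$\max_\pi P_\pi(\sigma\models\lozenge Z_\phi)\quad\text{subject to}\quad P_\pi(\sigma\models\lozenge Z_\psi)\ge\tau.\tag{5}$$

By Corollary 1, preserving the constraint without a switch leaves no constant fraction of the objective. When the constraint describes a final safe return, the dependence on the model size can be determined up to a constant.

**Theorem 3.** Consider LMDPs with $n$ states in which every state of $Z_\psi$ is absorbing.

(a) For every policy $\pi$, some stationary policy $\pi'$ satisfies

$$P_{\pi'}(\lozenge Z_\psi)\ge P_\pi(\lozenge Z_\psi),\qquad P_{\pi'}(\lozenge Z_\phi)\ge\frac{P_\pi(\lozenge Z_\phi)}{2n}.$$

(b) For every $n\ge4$ and $\delta\in(0,1)$, there is such an instance of (5) in which a feasible one-switch policy has objective at least $1-\delta$, while every feasible Markovian policy has objective at most $4/n+\delta$.

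*Proof.* (a) Let $\theta_1\le\theta_2$ be the hitting times of $Z_\phi\cup Z_\psi$ and of $Z_\psi$. Apply Lemma 3(i) to $(0,\theta_1)$ and to $(\theta_1,\theta_2)$. This gives a $\beta$-flow $(x_1,y_1)$ and a $y_1$-flow $(x_2,y_2)$. Since the states of $Z_\psi$ are absorbing,

$$p:=P_\pi(\lozenge Z_\phi)=\sum_{s\in Z_\phi}y_1(s).$$

Put $x=x_1+x_2$ and $\pi'=\pi_x$. Adding the flow inequalities shows that $(x,y_2)$ is a $\beta$-flow. As $y_2$ is supported on $Z_\psi$, Lemma 3(ii) gives the first claim.

For the second, we use an energy estimate of the kind familiar from electrical networks [10]. Let $I$ and $K$ belong to $(x,y_2)$. Let $\chi(s)$ be the probability that the substochastic chain $K$ hits $Z_\phi$ from $s$. Then $\chi=1$ on $Z_\phi$ and $\chi=K\chi$ elsewhere. The transition matrix of $\pi'$ dominates $K$, so $P_{\pi'}(\lozenge Z_\phi)\ge\beta\chi$.

Add a vertex $\star$ with $\chi(\star)=0$, and set

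$$J(\star,s)=\beta(s),\qquad J(s,s')=I(s)K(s,s'),\qquad J(s,\star)=I(s)-\sum_{s'\in S}J(s,s').$$

Inflow equals outflow at every vertex. Therefore

$$\begin{aligned}\sum_{i,j}J(i,j)\big(\chi(i)-\chi(j)\big)^2&=2\sum_{s\in S}I(s)\chi(s)(\chi-K\chi)(s)\\&=2I(\chi-K\chi)=2\beta\chi.\end{aligned}\tag{6}$$

Consider the subflow of $J$ with values $\beta(s)$ on $(\star,s)$ and $\sum_ax_1(s,a)T(s,a,s')$ on $(s,s')$. Its net inflow at each $s\in S$ is at least $y_1(s)\ge0$. By flow decomposition, it contains simple paths from $\star$ to $Z_\phi$ of total weight at least $p$.

Each such path has at most $n$ edges, and $\chi$ goes from $0$ to $1$ along it. By Cauchy–Schwarz, its squared increments sum to at least $1/n$. So (6) gives $2\beta\chi\ge p/n$.

(b) Take one ladder with $d=n-3$, $\gamma=\delta/n$ and an absorbing exit. Let $Z_\phi=\{g_0\}$, $Z_\psi=\{g_{d+1}\}$ and $\tau=(1-\gamma)^d$. Going down and then up is feasible and has objective $\tau\ge1-\delta$.

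A feasible Markovian policy has $p_\bot\le d\gamma$. By (1), its objective is at most

$$b+p_\bot\le\frac{4(d+1)}{(d+2)^2}+d\gamma\le\frac4n+\delta.\qquad∎$$

## VII. Case Study

### A. The Value of Each Switch

The grid world of [1] uses $\phi=\lozenge(\mathsf A\wedge\lozenge\mathsf B)$ and $\psi=\lozenge\mathsf C$. Corollary 1 gives the guarantees for this pair over all LMDPs.

| Switches | Guaranteed vectors $(\lambda_\phi,\lambda_\psi)\in[0,1]^2$ |
|---|---|
| $0$ | $\lambda_\phi=0$ |
| $1$ | $\lambda_\phi+\lambda_\psi\le1$ |
| $2$ or more | all |

Disjunctions show why the selection must be online. Consider the single formula

$$\lozenge(\mathsf A\wedge\lozenge\mathsf B)\vee\lozenge(\mathsf C\wedge\lozenge\mathsf D).$$

Every satisfying word has a satisfying subword of length at most two, yet $\rho_1=1/2$. Tracking a random disjunct attains $1/2$. No rule of capacity two does better against the equally likely words $\{\mathsf A\}\{\mathsf C\}\{\mathsf B\}$ and $\{\mathsf A\}\{\mathsf C\}\{\mathsf D\}$. Here $h=3$, so $\rho_2=1$.

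### B. The Value of the Third Mode

For $\lozenge\mathsf A$ and $\lozenge\mathsf B$ with equal weights, one mode guarantees exactly $1/2$, and the three modes of [1] are optimal. The remaining one-switch case is as follows.

**Proposition 1.** For these specifications and weights, one-switch policies with at most two modes have worst-case ratio $3/4$. This holds for stationary modes and for Markovian modes.

*Proof.* Take unit weights. Let $R_{\mathsf A}$ keep the first nonempty letter and, if that letter is $\{\mathsf A\}$, also the next letter containing $\mathsf B$. Define $R_{\mathsf B}$ symmetrically. For every word,

$$f(R_{\mathsf A}(w))+f(R_{\mathsf B}(w))\ge\tfrac32f(w).$$

So one of the rules, say $R_{\mathsf A}$, retains $3/4$ of the optimum. In the resulting solution of (4), $y_u=0$ except for $u=\langle\rangle$ and $u=\{\mathsf A\}$. The guarantee of Algorithm 1 is unaffected if every other mode is replaced by the initial one. Two stationary modes remain.

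For the converse, let the initial transition toss a fair coin between two ladders with bottom labels $\{\mathsf A\}$ and $\{\mathsf B\}$. Use the parameters of Section VI-A with $N=1$. Both ladders exit to a common waiting state, which is left with probability $\zeta$ per step. It leads to a choice between two absorbing states labeled $\{\mathsf A\}$ and $\{\mathsf B\}$. The optimum is at least $2(1-\delta)$.

Fix a two-mode, one-switch policy. Condition on its initial mode, which is chosen before the coin toss. Satisfying both formulas requires a round trip. Except on an event of probability at most $\delta$, a round trip uses the switch, and the other mode then makes the final choice.

By Lemma 2, there is a time $H$, independent of the policy, by which the ladder has been left with probability at least $1-\delta$. Put $\zeta=\delta/H$. Given any exit time at most $H$, the time of the final choice is within $\delta$ in total variation of a fixed geometric distribution. The other mode therefore chooses $\mathsf A$ with probability within $\delta$ of a number $q$ that does not depend on the coin. Both formulas hold with probability at most

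$$\tfrac12(q+\delta)+\tfrac12(1-q+\delta)+2\delta=\tfrac12+3\delta.$$

The value of the policy is at most $3/2+3\delta$. Let $\delta\to0$. ∎

## VIII. Conclusion

For positive eventualities, the worst-case effect of a switching budget is determined by an online selection problem that depends only on the formulas and their weights. Stationary modes computed by an LP attain the resulting bound, and time-dependent modes cannot improve it.

The analysis relies on Lemma 1, so it does not cover general sc-LTL with negation, next or until. The hard instances use widely separated transition probabilities. We have not determined the guarantees when nonzero probabilities are bounded below, or when the number of modes is limited but switching is not.

## Appendix

*Proof of Lemma 2.* We first bound the duration of excursions. We then prove (1) by induction on the rung, comparing the true path with an experiment in which excursions take no time.

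**Durations.** For $1\le j\le d+1$, let $B_j=\{g_0,\dots,g_{j-1}\}$. From any history ending in $B_j$, a policy either leaves within $j$ steps by playing up, or plays down during those steps. Playing down fails with probability at least $\gamma\varepsilon^{j-1}$. So the number $D$ of consecutive time instants spent in $B_j$ satisfies

$$P(D\ge m)\le q_m:=(1-\gamma\varepsilon^{j-1})^{\lfloor(m-1)/j\rfloor}.$$

The case $j=d+1$ proves the first assertion. For $j\le d$,

$$\varepsilon^j\sum_{m\ge1}q_m=\frac{j\varepsilon}\gamma\le\frac{d\varepsilon}\gamma.\tag{7}$$

**Induction hypothesis.** Fix a Markovian policy. Start at $g_j$ at time $t_0$, and run until $g_{j+1}$ or $\bot$. Let $Q$ be the probability of reaching $g_{j+1}$, and let $b$ be the probability of doing so after visiting $g_0$. We claim that, for all $0\le j\le d$ and all $t_0$,

$$C_jb\le1-(1-\gamma)Q,\qquad C_j:=\gamma(j+2)^2/4.\tag{8}$$

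The case $j=d$ is (1). For $j=0$ we have $Q=b=1$ and $C_0=\gamma$, so (8) holds. Now let $j\ge1$ and assume (8) for $j-1$.

**Coupling.** For each $t\ge t_0$, sample the following objects, all independently:

- the action $U_t$ that the policy would take at $g_j$ at time $t$;
- a trigger $X_t\in\{0,1\}$ with mean $\varepsilon^j$;
- an excursion $Y_t$ with a duration $D_t$.

With probability $\gamma$, the excursion fails immediately and $D_t=0$. Otherwise it is a run of the policy from $g_{j-1}$ at time $t+1$ until $g_j$ or $\bot$, spending $D_t$ instants in $B_j$.

Whenever the true path is at $g_j$ at time $t$, it plays $U_t$. If $U_t$ is down and $X_t=1$, it follows $Y_t$. This produces the correct law because the policy is Markovian.

Call an excursion *fatal* if it ends at $\bot$, and *useful* if it visits $g_0$ and returns to $g_j$. By the induction hypothesis,

$$P(Y_t\text{ fatal})\ge\max\{\gamma,\ C_{j-1}P(Y_t\text{ useful})\}.\tag{9}$$

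Let $\theta$ be the first $t\ge t_0$ with $U_t$ equal to up, possibly infinite. It is independent of all triggers and excursions. The *ideal experiment* performs every excursion with $t<\theta$ and $X_t=1$. It survives if none is fatal. It succeeds if it survives and some excursion is useful. If $\theta=\infty$, it fails almost surely.

A *collision* occurs if there is $t<\theta$ such that $X_t=1$, no earlier triggered excursion is fatal, and $\{t+1,\dots,t+D_t\}$ contains $\theta$ or another trigger time. Without a collision, the true path performs exactly the triggered excursions up to the first fatal one. If none is fatal, it plays up at $g_j$ at time $\theta$. The true and ideal outcomes then agree.

Given $\theta$, the probability that some triggered interval contains $\theta$ is at most $\varepsilon^j\sum_mq_m$. By (9), the expected number of triggers up to and including the first fatal one is at most $1/\gamma$. For each of these, the interval contains another trigger with probability at most $\varepsilon^j\sum_mq_m$. By (7), the collision probability is at most

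$$\Big(1+\frac1\gamma\Big)\frac{d\varepsilon}\gamma\le\eta:=\frac\gamma{100d^3}.\tag{10}$$

**The ideal experiment.** Condition on $\theta$, and let $\tilde Q$ and $\tilde b$ be the probabilities of survival and success. Put $\tilde\kappa=1-(1-\gamma)\tilde Q$, so that $\tilde\kappa\ge\gamma$. We show that

$$C_j\tilde b\le\tilde\kappa-\frac\gamma{5d}.\tag{11}$$

This is clear if $\tilde b=0$, so assume $\tilde b>0$. Then $\theta$ is finite. For $t_0\le t<\theta$, put

$$p_t=\varepsilon^jP(Y_t\text{ fatal}),\qquad z_t=\frac{\varepsilon^jP(Y_t\text{ useful})}{1-p_t}\le\varepsilon,\qquad z=\frac{\sum_tz_t}{1-\varepsilon}.$$

Independence gives $\tilde Q=\prod_t(1-p_t)$ and $\tilde b=\tilde Q\big(1-\prod_t(1-z_t)\big)$. By (9),

$$\frac1{\tilde Q}\ge1+\sum_t\frac{p_t}{1-p_t}\ge1+(1-\varepsilon)C_{j-1}z.$$

Also $\prod_t(1-z_t)\ge e^{-z}$ and $1/(1-e^{-z})\ge1/z+1/2$. Combining these bounds with Cauchy–Schwarz gives

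$$\frac{\tilde\kappa}{\tilde b}\ge\big((1-\varepsilon)C_{j-1}z+\gamma\big)\Big(\frac1z+\frac12\Big)\ge\Big(\sqrt{(1-\varepsilon)C_{j-1}}+\sqrt{\gamma/2}\Big)^2.$$

Since $\sqrt{1-\varepsilon}\ge1-\varepsilon$ and $\varepsilon(j+1)/2\le1/200$, the last expression is at least

$$\gamma\Big(\frac{j+2}2+\frac15\Big)^2\ge C_j\Big(1+\frac4{5(j+2)}\Big).$$

Hence

$$C_j\tilde b\le\Big(1-\frac4{5j+14}\Big)\tilde\kappa\le\Big(1-\frac1{5d}\Big)\tilde\kappa.$$

Together with $\tilde\kappa\ge\gamma$, this proves (11).

**Returning to the true path.** Average (11) over $\theta$. By (10), the averaged ideal probabilities differ from $b$ and $Q$ by at most $\eta$. Therefore

$$C_jb\le1-(1-\gamma)Q+(1+C_j)\eta-\frac\gamma{5d}.$$

Since $1+C_j\le4d^2$, we have $(1+C_j)\eta\le\gamma/(25d)$. This proves (8) and completes the induction. ∎
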